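# Fair Clustering Under a Bounded Cost with Arbitrarily Small Additive Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fair clustering under a bounded cost, every point has a color, and the goal is to bring the color proportions of the clusters as close as possible to prescribed ranges without exceeding a cost budget $U$. Esmaeili, Brubach, Srinivasan and Dickerson gave an algorithm of cost $O(U)$ whose additive error is inversely proportional to the smallest cluster size in any clustering of that cost. This guarantee is vacuous once a tiny cluster is possible. We remove the dependence on cluster sizes. For every $\epsilon\in(0,1)$ we obtain additive error $\epsilon$ per color, at cost $O(U/\epsilon)$ for $k$-center and $k$-means and $O((U/\epsilon)\log^2(2/\epsilon))$ for $k$-median. The algorithm runs in polynomial time for any metric, any number of colors and any proportion bounds, under both the group utilitarian and the group egalitarian objective. Unless P = NP, the exponent of $1/\epsilon$ is optimal for all three clustering objectives. At the cost of the original algorithm, the same method more than halves its error bound and replaces its exponential search by one linear program.

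## 1 Introduction

When a clustering determines how people are treated, it is natural to ask that each demographic group hold a prescribed share of every cluster [8]. This requirement can make a clustering arbitrarily expensive. Esmaeili et al. [11] therefore proposed *fair clustering under a bounded cost* (FCBC): fix a budget $U$, and minimize the violation of the prescribed shares among the clusterings that respect it.

Their main theorem starts from an $\alpha$-approximation for color-blind clustering and returns a clustering of cost at most $U'=(2+\alpha)U$. The additive error is $\epsilon+2/L(U')$ for the group egalitarian objective, and $|\mathcal H|$ times this for the group utilitarian objective. Here $\mathcal H$ is the set of colors, and $L(U')$ is the smallest size of a non-empty cluster in *any* clustering of cost at most $U'$.

The term $2/L(U')$ is outside the user's control, and the bound says nothing when $L(U')\le 2$. This happens, for example, if $k-1$ centers already achieve cost $U'$ and the spare center can be placed on a single point. In addition, the utilitarian algorithm solves $O((1/\epsilon)^{|\mathcal H|-1})$ linear programs.

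**Our Contributions.** Our main result, Theorem 6.1(a), makes the error an arbitrary $\epsilon$. The cost grows by a factor nearly linear in $1/\epsilon$ and independent of the number of points, clusters and colors. Theorem 6.1(b) keeps the cost $(2+\alpha)U$ of [11], reduces the error to at most $1/L(U')$, and takes polynomial time for any number of colors. Theorem 6.1(c) shows that, at cost $O(U)$, a single affordable clustering with large clusters is enough for a small error. Theorem 5.1 complements part (a) by showing that its exponent cannot be lowered. The proofs are in Appendix A.

## 2 Related Work

Chierichetti et al. [8] introduced fair clustering. For general proportion bounds, Bercea et al. [4] and Bera et al. [3] gave constant-factor approximations that miss the bounds by a constant number of points per cluster and color. The recent improvement for Euclidean $k$-means by Cheng et al. [7] also has a violation of this kind when the assignment is integral. In a small cluster, a few points are a constant proportion.

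The known algorithms that avoid this loss for general bounds take exponential time. Bandyapadhyay et al. [2] obtain constant factors in time exponential in $k$. Dai et al. [10] obtain a factor $O(\log k)$ for $k$-median in time $n^{O(|\mathcal H|)}$. For FCBC itself, Hakim et al. [13] achieve cost $(2+\alpha)U$ with no error in time $n^{O(k|\mathcal H|)}$. For the different constraint of pairwise fairness, polynomial-time algorithms without violation are known [1, 19]. We know of no earlier polynomial-time algorithm for general bounds in general metrics with error $\epsilon$ and a cost factor depending only on $\epsilon$.

Several of our tools are standard. Our relaxation uses the normalized co-clustering matrix of Peng and Wei [18]. We take from [4] the network flow rounding and the idea of combining a fair fractional solution with a color-blind one. Rerouting clusters to nearby color-blind centers appears in [3, 4]. We also use region growing [12], filtering [6, 16], and rounding on a forest support [5, 15]. The new ingredient is a decomposition of the fractional solution into blocks that are either large or nearly closed (Section 6.4).

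## 3 Preliminaries

Let $\mathcal C$ be a set of $n$ points, possibly co-located, in a metric space with distance $d$. Each point has one color in $\mathcal H$, and $A^h$ denotes the points of color $h$ in a set $A$. A clustering consists of at most $k$ centers from a candidate set and an assignment $\phi$ of the points to them. Its cost is
$$\|d(j,\phi(j))\|=\Big(\sum_{j\in\mathcal C}d(j,\phi(j))^p\Big)^{1/p},$$
where $p=1,2,\infty$ for $k$-median, $k$-means and $k$-center. As in [11], the $k$-means cost is the square root of the sum of squares, and approximation ratios refer to this cost.

For non-negative weights $w$ we write $\|g\|_w=(\sum_e w_eg_e^p)^{1/p}$. For $p=\infty$ this is the maximum of $g$ on the support of $w$. For a matrix $P$ indexed by points, $P(A,A')=\sum_{i\in A,j\in A'}P_{ij}$.

## 4 The Bounded Cost Problem (FCBC)

Each color $h$ has bounds $\beta_h\le\alpha_h$. Its *violation* in a clustering is the least $\Delta_h\ge0$ such that every non-empty cluster $C$ satisfies
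$$\beta_h-\Delta_h\le |C^h|/|C|\le\alpha_h+\Delta_h .$$
FCBC asks for a clustering of cost at most $U$ that minimizes either $\sum_h\Delta_h$ (Group-Utilitarian) or $\max_h\Delta_h$ (Group-Egalitarian). Additive approximations are measured against this optimum at budget $U$.

We assume that some clustering has cost at most $U$. A polynomial-time color-blind $\alpha$-approximation then returns centers $S$ with $\|d(j,S)\|\le\alpha U$. We use three measures of cluster size.

- $L(U)$ is the minimum, over clusterings of cost at most $U$, of the size of the smallest non-empty cluster.
- $\bar L(U)\ge L(U)$ is the maximum of the same quantity.
- $L_0$ is the size of the smallest non-empty cluster of the color-blind solution. Thus $L_0\ge L(\alpha U)\ge L(U')$.

The color proportions of a union of clusters are averages of their proportions, which gives the following fact.

**Fact 4.1.** *Merging clusters does not increase any $\Delta_h$.*

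## 5 Hardness of Trading Cost for Fairness

The lower bounds of [11] apply to algorithms that stay within the budget. The next theorem limits what can be gained by exceeding it.

**Theorem 5.1.** *Fix $p\in\{1,2,\infty\}$, $\delta\in(0,1)$ and an integer $c_0\ge1$. Unless P = NP, no algorithm running in time polynomial in the input size and $1/\epsilon$ always returns a clustering of cost at most $c_0(1/\epsilon)^{1-\delta}U$ with additive approximation $\epsilon$ for Group-Egalitarian. The same holds with additive approximation $|\mathcal H|\epsilon$ for Group-Utilitarian. Both statements hold even on the real line.*

## 6 Algorithms for FCBC

Our main result follows from Lemmas 6.2, 6.3, 6.4 and 6.8.

**Theorem 6.1.** *For $k$-center, $k$-median and $k$-means, Algorithm 1 runs in polynomial time. It has additive approximation $\eta$ for Group-Egalitarian and $|\mathcal H|\eta$ for Group-Utilitarian, with any one of the following guarantees.*

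**(a)** *For any given $\epsilon\in(0,1)$, $\eta=\epsilon$ and the cost is at most $(2+\alpha+\kappa)U$, where*
$$\kappa=\begin{cases}8/\epsilon&\text{for $k$-center,}\\ O(1/\epsilon)&\text{for $k$-means,}\\ O\big(\epsilon^{-1}\log^2(2/\epsilon)\big)&\text{for $k$-median.}\end{cases}$$
*The hidden constants are absolute.*

**(b)** *$\eta=1/L_0\le 1/L(U')$ and the cost is at most $U'=(2+\alpha)U$.*

**(c)** *$\eta=2/\bar L(U)$ and the cost is at most $(14+\alpha)U$.*

> **Algorithm 1**
> 1. Compute color-blind centers $S$.
> 2. Minimize the fairness objective over LP (1), obtaining $(P,\Delta)$.
> 3. Build a template for the desired guarantee (Section 6.3 or 6.4).
> 4. Round $P$ along the template (Section 6.2).

Steps 2–4 are deterministic.

### 6.1 A Linear Relaxation Without Centers

The formulation in [11] is non-convex because it multiplies $\Delta_h$ by a variable cluster size. We instead give each point $i$ a probability distribution over the points, which describes the cluster of $i$:
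$$
\begin{aligned}
&P_{ij}=P_{ji}\ge0,\qquad P(i,\mathcal C)=1 &&\forall i,j\in\mathcal C,\\
&\beta_h-\Delta_h\le P(i,\mathcal C^h)\le\alpha_h+\Delta_h,\qquad \Delta_h\ge0&&\forall i\in\mathcal C,\ h\in\mathcal H,\\
&\|d(i,j)\|_P\le 2U .
\end{aligned}\tag{1}
$$
For finite $p$ the last constraint is $\sum P_{ij}d(i,j)^p\le(2U)^p$. For $p=\infty$ it sets $P_{ij}=0$ whenever $d(i,j)>2U$. So (1) is linear in $(P,\Delta)$ jointly.

**Lemma 6.2.** *If a clustering of cost at most $U$ has violations $\Delta^*$, then $(P,\Delta^*)$ is feasible for (1) for some $P$.*

From now on, $(P,\Delta)$ is the solution found in Step 2.

### 6.2 The Rounding Scheme

A *template* consists of a partition of $\mathcal C$ into non-empty *blocks* $G$, a location $c_G$ for each block, and a set $X\subseteq\mathcal C$. The rounding exchanges points of $X$ between blocks and leaves the other points in place.

Let $G(j)$ be the block of $j$, and let $s_G\in S$ be a center nearest to $c_G$. The *leak* of a set $A$ is the mass that $P$ would exchange across its boundary but the rounding may not:
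$$\lambda(A)=\sum_{i\in A,\ j\notin A,\ \{i,j\}\not\subseteq X}P_{ij}.$$
The *displacement* and the *error* of the template are
$$D=\|d(j,c_{G(j)})\|,\qquad \operatorname{err}=\max_G\frac{\lambda(G)+\mathbf 1[G\cap X\ne\emptyset]}{|G|}.$$

**Lemma 6.3.** *Given a template, one can compute in polynomial time an assignment to $S$ in which each color $h$ has violation at most $\Delta_h+\operatorname{err}$. Its cost is at most*
$$2U+\|d(j,s_{G(j)})\|\le(2+\alpha)U+2D .$$

It remains to find templates with small error and displacement. This task does not involve the colors or $k$.

### 6.3 Templates Without Leak

**Lemma 6.4.** *The following templates can be computed in polynomial time:*

1. *one with $\operatorname{err}\le1/L_0$ and $\|d(j,s_{G(j)})\|\le\alpha U$;*
2. *one with $\operatorname{err}\le2/\bar L(U)$ and $D\le6U$;*
3. *if $p=\infty$ or $U=0$, one with $\operatorname{err}\le\epsilon$ and $D\le4U/\epsilon$.*

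### 6.4 Templates for $k$-Median and $k$-Means

Let $p\in\{1,2\}$ and $U>0$. We cannot make every block large, because the optimum may contain many small clusters that are far apart. We also cannot make every small block closed under $P$, because $P$ can send tiny amounts over long distances. We therefore first carve the points into *parts*, and then merge parts of large leak with parts of small leak. Set
$$b=\lceil15/\epsilon\rceil,\qquad(\theta,K,\Psi)=\begin{cases}\big(1,\ 32(5+2\lceil\log_2b\rceil),\ b\log^2b\big)&\text{if }p=1,\\ (3/2,\ 320,\ b)&\text{if }p=2.\end{cases}$$

#### 6.4.1 Carving the Points into Parts

For a radius $R>0$, define scaled lengths and volumes by
$$\ell_{ij}=Kb\min\{d(i,j)/R,\,1\},\qquad V(A)=\sum_{i\in A,\,j\in\mathcal C}P_{ij}\max\{1,\lceil\ell_{ij}^\theta\rceil\}.$$

**Lemma 6.5.** *Let $c\in W\subseteq\mathcal C$, and suppose that fewer than $b$ points of $W$ lie within distance $R$ of $c$. Then for some $r\in[0,R)$, the ball $A=\{j\in W:d(c,j)\le r\}$ satisfies $P(A,W\setminus A)\le V(A)/(16b)$.*

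Algorithm 2 creates *heavy* and *light* parts $A$, each with a center $c_A$. At any time, $X$ is the union of the heavy parts, $Z$ is the union of the light parts, and $Y$ is the set of remaining points. A point $j\in Y$ has the current weight
$$\mu(j)=1+b\,P(j,Z),$$
and $\mu(A)=\sum_{j\in A}\mu(j)$. We use the convention $d(j,\emptyset)=\infty$.

> **Algorithm 2.** Start with $Y=\mathcal C$. Run the following phase for $R=U/n,\ 2U/n,\ 4U/n,\dots$ until $Y=\emptyset$.
> 1. While some $c\in Y$ has at least $b$ points of $Y$ within distance $R$, make these points a heavy part with center $c$.
> 2. Set $Y'=Y$. While some $c\in Y'$ has $d(c,X)>R$, take the ball of Lemma 6.5 with $W=X\cup Y'$ and delete it from $Y'$.
> 3. If a ball $A$ from Step 2 satisfies $P(A,(X\cup Y)\setminus A)\le\mu(A)/(4b)$, make one such ball a light part with the same center, forget the other balls, and return to Step 1.
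> 4. Simultaneously add every $j\in Y$ with $d(j,X)\le R$ to the heavy part containing its nearest point of $X$.

Step 1 ensures that Lemma 6.5 applies in Step 2, and the balls found there lie in $Y'$. Let $R_j$ and $\bar\mu_j$ be the values of $R$ and $\mu(j)$ just before $j$ leaves $Y$, and put $\Gamma=\|R_j\|_{\bar\mu}$.

**Lemma 6.6.** *Algorithm 2 runs in polynomial time. Every heavy part has at least $b$ points, every point $j$ is within $2R_j$ of the center of its part, and $\Gamma=O(\Psi U)$.*

#### 6.4.2 Merging the Parts into Blocks

The template uses the final set $X$. Order the parts by listing the light parts in order of creation, followed by the heavy parts. Put $f(A',A)=bP(A',A)$ if $A'$ is light and precedes $A$, and $f(A',A)=0$ otherwise. Let
$$v(A)=\sum_{A'}f(A',A),\qquad o(A)=\sum_{A'}f(A,A').$$
A heavy part has $o(A)=0$. A light part has $\bar\mu(A)=|A|+v(A)$, and Step 3 gives $o(A)\le\bar\mu(A)/4$. Hence every part satisfies
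$$o(A)\le\tfrac12\max\{|A|,v(A)\},\qquad \lambda(A)=\frac{v(A)+o(A)}b\le\frac3{2b}\max\{|A|,v(A)\}.\tag{2}$$

Call $A$ a *donor* if $v(A)\le|A|$, and a *receiver* otherwise. A donor already has small leak relative to its size. A receiver needs about $v(A)$ points to dilute its leak. The donors can supply these points, first fractionally and then as whole parts.

**Lemma 6.7.** *One can compute in polynomial time numbers $y(T,A)\ge0$, for donors $T$ and receivers $A$, such that*
$$\sum_Ty(T,A)=v(A),\qquad\sum_Ay(T,A)\le|T|,\qquad\|d(c_T,c_A)\|_y=O(\Gamma+bU).$$

**Lemma 6.8.** *The parts can be merged in polynomial time into a template with $\operatorname{err}\le\epsilon$ and $D=O(\Psi U)$.*

## 7 Consequences and Limits

**Fair clustering without a budget.** Fix $\Delta=0$ in (1), minimize $\|d\|_P$, and call the minimum $2U$. By Lemma 6.2, $U$ is at most the optimal fair cost. The templates for Theorem 6.1(a) use $U$ only through $\|d\|_P\le2U$. So Lemma 6.3 gives a $(2+\alpha+\kappa)$-approximation for fair clustering with every proportion in $[\beta_h-\epsilon,\alpha_h+\epsilon]$, however small the clusters are.

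**The leximin objective.** For Group-Leximin, [11] gives a heuristic. The sum of the $t$ largest coordinates of $\Delta$ can be minimized by linear programming [17]. Minimizing these sums lexicographically over (1), for $t=1,\dots,|\mathcal H|$, gives a vector that is no worse in the leximin order than the optimum. The output of Algorithm 1 exceeds this vector by at most $\eta$ in each coordinate.

**What remains open.** In the instances of Theorem 5.1, both $1/\epsilon$ and $|\mathcal H|$ grow with the input. The theorem does not exclude better cost factors for a fixed number of colors, or in time $n^{g(\epsilon)}$ for some function $g$. We also do not know whether the logarithmic factors for $k$-median are needed. LP (1) has $\Theta(n^2)$ variables, and we have not evaluated it experimentally.

## References

[1] S. Bandyapadhyay, E. Chlamtáč, Z. Friggstad, M. Jamshidian, Y. Makarychev, A. Vakilian. A polynomial-time approximation for pairwise fair $k$-median clustering. arXiv:2405.10378.

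[2] S. Bandyapadhyay, F. V. Fomin, K. Simonov. On coresets for fair clustering in metric and Euclidean spaces and their applications. ICALP 2021.

[3] S. K. Bera, D. Chakrabarty, N. J. Flores, M. Negahbani. Fair algorithms for clustering. NeurIPS 2019.

[4] I. O. Bercea, M. Groß, S. Khuller, A. Kumar, C. Rösner, D. R. Schmidt, M. Schmidt. On the cost of essentially fair clusterings. APPROX 2019.

[5] I. Bezáková, V. Dani. Allocating indivisible goods. SIGecom Exchanges 5(3), 2005.

[6] M. Charikar, S. Guha, É. Tardos, D. B. Shmoys. A constant-factor approximation algorithm for the $k$-median problem. J. Comput. Syst. Sci. 65, 2002.

[7] K. Cheng, G. Mo, S. Song, H. Ding. A $(3+\epsilon)$-approximation for fair $k$-means and a matching lower bound. arXiv:2609.07974.

[8] F. Chierichetti, R. Kumar, S. Lattanzi, S. Vassilvitskii. Fair clustering through fairlets. NIPS 2017.

[9] C. J. Colbourn. The complexity of completing partial Latin squares. Discrete Appl. Math. 8, 1984.

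[10] Z. Dai, Y. Makarychev, A. Vakilian. Fair representation clustering with several protected classes. FAccT 2022.

[11] S. Esmaeili, B. Brubach, A. Srinivasan, J. P. Dickerson. Fair clustering under a bounded cost. NeurIPS 2021. arXiv:2106.07239.

[12] N. Garg, V. V. Vazirani, M. Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. SIAM J. Comput. 25, 1996.

[13] R. Hakim, A.-A. Stoica, C. H. Papadimitriou, M. Yannakakis. The fairness-quality trade-off in clustering. arXiv:2408.10002.

[14] I. Holyer. The NP-completeness of some edge-partition problems. SIAM J. Comput. 10, 1981.

[15] J. K. Lenstra, D. B. Shmoys, É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. Math. Program. 46, 1990.

[16] J.-H. Lin, J. S. Vitter. $\epsilon$-approximations with minimum packing constraint violation. STOC 1992.

[17] W. Ogryczak, A. Tamir. Minimizing the sum of the $k$ largest functions in linear time. Inf. Process. Lett. 85, 2003.

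[18] J. Peng, Y. Wei. Approximating K-means-type clustering via semidefinite programming. SIAM J. Optim. 18, 2007.

[19] A. Vakilian. Tight approximations for pairwise fair clustering via scalar repair on tree embeddings. arXiv:2611.40409.

## A Omitted Proofs

### A.1 Proof of Theorem 5.1

It is NP-complete to decide whether the edges of a tripartite graph can be partitioned into triangles (Colbourn [9], building on Holyer [14]). We may assume that each pair of sides is joined by the same number $m\ge1$ of edges, since otherwise the answer is immediate.

**An arithmetic reformulation.** Pad the sides with isolated vertices to sizes $N,N+1,N+2$, where $N\ge\max\{3,m\}$ is odd. These sizes are pairwise coprime. Put
$$Q=N(N+1)(N+2),\qquad\mathcal Q=\{N(N+1),\ N(N+2),\ (N+1)(N+2)\}.$$
By the Chinese remainder theorem, a choice of one vertex from each side is a residue modulo $Q$. Its three vertex pairs are its residues modulo the three $q\in\mathcal Q$. The edges therefore form sets $E_q\subseteq\{0,\dots,q-1\}$ of size $m$. A triangle partition exists if and only if

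> $(*)$ there are integers $z_1,\dots,z_m$ whose residues modulo $q$ enumerate $E_q$, for each $q\in\mathcal Q$.

Let $z_0\in\{0,\dots,Q-1\}$ satisfy $z_0\equiv\sum_{e\in E_q}e\pmod q$ for all $q\in\mathcal Q$. If there is no such number, then $(*)$ fails and we reject.

For $0\le r<q$ and an integer $z$ with residue $e$ modulo $q$, define
$$w_{q,r}(z)=\Big\lceil\frac{z-r}q\Big\rceil-\frac zq=\mathbf 1[e>r]-\frac eq .$$
Then
$$\sum_{r=0}^{q-1}w_{q,r}(z)=0,\qquad w_{q,r-1}(z)-w_{q,r}(z)=\mathbf 1[e=r]\quad(1\le r<q).\tag{3}$$
The number $F_{q,r}=z_0/q+\sum_{e\in E_q}w_{q,r}(e)$ is an integer and is at least $-m$. By (3), $\sum_rF_{q,r}=z_0$.

**The instance.** Set
$$B=3(c_0Q)^{\lceil11/\delta\rceil},\qquad u=3mQ,\qquad\gamma=\frac1{20Q},\qquad\epsilon=\frac{\gamma}{2BQ}.$$
The colors are the pairs $h=(q,r)$ with $q\in\mathcal Q$ and $0\le r<q$, so $|\mathcal H|\le Q$. Their bounds are
$$\beta_h=\frac1{3q}-\frac{r+1/6}{qB},\qquad\alpha_h=\frac12 .$$
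The points lie at the integers of $[B,mB]$.

- Position $iB$ is *junction* $i$. It holds $B/(3q)$ points of each color $(q,r)$, except that junction 1 holds $B/(3q)+F_{q,r}$. So junction 1 has $B+3z_0$ points and the others have $B$.
- Every other position holds $mQ/q$ points of each color $(q,r)$, which is $u$ points in total.

Thus $B\le n\le2muB$, and both $n$ and $1/\epsilon$ are polynomial in $N$. Every position is a candidate center, $k=n$, and $U=\lceil n^{1/p}\rceil$. A clustering of cost zero exists, so the instance is feasible. For $|a|\le\gamma B$, expanding the product gives
$$\big|3q\beta_h(B+a)-(B+a-3r-\tfrac12)\big|\le3q\gamma<\tfrac14 .\tag{4}$$

**If $(*)$ holds, the optimum is zero.** We have $\sum_{i=1}^m z_i\equiv z_0\pmod Q$. After shifts by multiples of $Q$, we may assume that $z_2,\dots,z_m\in[0,Q)$ and $\sum_{i=1}^mz_i=z_0$. Then $|3z_i|\le u\le\gamma B$ for all $i$.

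Open a center at every position. For each $i<m$ and each color $(q,r)$, every position in $[iB,(i+1)B)$ assigns
$$\sum_{i'>i}\lceil(z_{i'}-r)/q\rceil\in[0,mQ/q]$$
of its own points of that color to the next position. All other points stay. No point moves more than distance 1, so the cost is at most $U$.

The clusters away from the junctions keep the proportions $1/(3q)$ and are fair. The cluster at junction $i$ has $B/(3q)+\lceil(z_i-r)/q\rceil$ points of color $(q,r)$. By (3) its size is $B+3z_i$. It meets the lower bounds by (4) with $a=3z_i$. It meets the upper bounds because $B/(3q)+u\le(B-u)/2$.

**A cheap, nearly fair clustering implies $(*)$.** Let $t=c_0\epsilon^{\delta-1}$. Suppose that a clustering has cost at most $tU$ and that all its violations are at most $Q\epsilon=\gamma/(2B)$.

Put $\rho=\gamma B/(10u)$, so that $1\le\rho<B/2$. Since $B^\delta\ge c_0Q^{11}$, we have $t\le40B/Q^9$. Using $m^3\le Q$ and $Q\ge60$,
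$$\frac{2tn}\rho\le\frac{40\,tmu^2}\gamma\le7200\,tQ^4\le\frac{288000B}{Q^5}\le\frac{\gamma B}2 .$$
In particular $2t<\rho$. Call a point *stray* if it is farther than $\rho$ from its center. For $p=\infty$ there are no stray points. For finite $p$ there are at most $(tU/\rho)^p\le n(2t/\rho)^p\le\gamma B/2$.

For each $i$, merge all clusters whose centers are within $\rho$ of junction $i$ into one cluster $C_i$. By Fact 4.1 the violations do not increase. The cluster $C_i$ contains all non-stray points of junction $i$, and its other non-stray points lie within $2\rho$ of that junction. Hence $|C_i|=B+a_i$ with
$$|a_i|\le3Q+4\rho u+\gamma B/2\le\gamma B.$$
Any other cluster contains no non-stray junction point, so its size is at most $(2\rho+1)u+\gamma B/2\le\gamma B$.

Fix $h=(q,r)$ and define the additive set function $\operatorname{ex}(C)=|C^h|-|C|/(3q)$. A cluster $C$ of size at most $\gamma B$ satisfies
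$$3q|C^h|\ge|C|-6q\gamma>|C|-1,$$
so $\operatorname{ex}(C)\ge0$ by integrality. For $C_i$, inequality (4) gives
$$3q|C_i^h|\ge B+a_i-3r-\tfrac12-6q\gamma,$$
so $3q|C_i^h|\ge B+a_i-3r$ by integrality. Put $z_i=\lceil a_i/3\rceil$, which does not depend on $h$. The integer $g=|C_i^h|-B/(3q)$ satisfies $qg+r\ge a_i/3$, and hence $qg+r\ge z_i$. Therefore
$$\operatorname{ex}(C_i)=g-\frac{a_i}{3q}\ge\Big\lceil\frac{z_i-r}q\Big\rceil-\frac{z_i}q=w_{q,r}(z_i).$$
Summing over all clusters,
$$\sum_{i=1}^mw_{q,r}(z_i)\le\operatorname{ex}(\mathcal C)=\sum_{e\in E_q}w_{q,r}(e).$$
By (3), both sides sum to zero over $r$, so equality holds for every $r$. Taking differences in $r$ shows that each non-zero residue occurs equally often among the $z_i$ and in $E_q$. Both collections have $m$ members, so the same is true of residue zero. This is $(*)$.

**Conclusion.** Run the hypothetical algorithm, and accept if all violations of its output are at most $Q\epsilon$. Since $|\mathcal H|\le Q$, for either fairness objective this accepts exactly when $(*)$ holds. ∎

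### A.2 Proof of Lemma 6.2

Let $\phi^*$ be the assignment. Set $P_{ij}=1/|C|$ if $i$ and $j$ lie in the same cluster $C$, and $P_{ij}=0$ otherwise. This matrix is symmetric, its rows sum to one, and $P(i,\mathcal C^h)$ is the proportion of color $h$ in the cluster of $i$.

On the support of $P$ we have $d(i,j)\le d(i,\phi^*(i))+d(j,\phi^*(j))$. Each of the two terms has $P$-norm at most $U$, so Minkowski's inequality gives $\|d(i,j)\|_P\le2U$. ∎

### A.3 Proof of Lemma 6.3

Obtain $P'$ from $P$ by moving each entry $P_{ij}$ with $\{i,j\}\not\subseteq X$ to the diagonal position $(i,i)$. Then $P'$ is symmetric, its rows sum to one, and $\|d(i,j)\|_{P'}\le2U$. Put $x_{Gj}=P'(G,j)$. This is a fractional assignment of points to blocks, with $\sum_Gx_{Gj}=1$ and $\sum_jx_{Gj}=|G|$.

**Cost.** By Minkowski's inequality,
$$\|d(j,s_G)\|_x=\|d(j,s_{G(i)})\|_{P'}\le2U+\|d(i,s_{G(i)})\| .$$
For $i\in G$ we have $d(i,s_G)\le d(i,c_G)+d(c_G,S)\le2d(i,c_G)+d(i,S)$. So the last norm is at most $2D+\alpha U$.

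**Colors.** Let $m_{Gh}=\sum_{j\in\mathcal C^h}x_{Gj}$. Then
$$m_{Gh}-P(G,\mathcal C^h)=\sum_{i\in G,\ j:\,\{i,j\}\not\subseteq X}P_{ij}\big(\mathbf 1[i\in\mathcal C^h]-\mathbf 1[j\in\mathcal C^h]\big).$$
The terms with $j\in G$ cancel by symmetry, so the absolute value is at most $\lambda(G)$. If $G\cap X=\emptyset$, then $m_{Gh}=|G^h|$ is an integer.

**Rounding.** We use the flow network of [4].

- Each point $j\in\mathcal C^h$ supplies one unit.
- If $x_{Gj}>0$, there is an arc from $j$ to a node $(G,h)$. Its cost is $d(j,s_G)^p$, or zero if $p=\infty$.
- There is an arc of cost zero from $(G,h)$ to a node $G$, with lower and upper capacities $\lfloor m_{Gh}\rfloor$ and $\lceil m_{Gh}\rceil$.
- Node $G$ demands $|G|$ units.

The assignment $x$ is a feasible flow, and all capacities, supplies and demands are integers. So we can compute an integral flow of no greater cost. It uses only the support of $x$, which preserves the cost bound for $p=\infty$ as well.

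Node $G$ receives exactly $|G|$ points. The number of them with color $h$ is within $\lambda(G)+\mathbf 1[G\cap X\neq\emptyset]$ of $P(G,\mathcal C^h)$. By (1), $P(G,\mathcal C^h)/|G|$ lies in $[\beta_h-\Delta_h,\alpha_h+\Delta_h]$. Assign these points to $s_G$. Blocks that share a center are thereby merged, which is harmless by Fact 4.1. ∎

### A.4 Proof of Lemma 6.4

**(1)** Take the color-blind clusters with their centers, and let $X=\mathcal C$. All leaks are zero.

**(2)** Let $r_j^{(m)}$ be the distance from $j$ to its $m$-th nearest point, counting $j$ itself. Choose the largest $m$ with $\|r_j^{(m)}\|\le3U$, and write $r_j=r_j^{(m)}$.

We claim that $m\ge m'=\lceil\bar L(U)/2\rceil$. Take a clustering attaining $\bar L(U)$. For a cluster $C$ with center $s$, let $a_C=(|C|^{-1}\sum_{j\in C}d(j,s)^p)^{1/p}$, or the maximum distance if $p=\infty$. By Markov's inequality, at least half of $C$ lies within $2a_C$ of $s$. Hence $r_j^{(m')}\le d(j,s)+2a_C$ for $j\in C$. Taking norms gives $\|r_j^{(m')}\|\le3U$, which proves the claim.

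Scan the points in non-decreasing order of $r_j$. Select $j$ if no previously selected point is within $2r_j$ of it. Form blocks by assigning each point to its nearest selected point, so that $D\le\|2r_j\|\le6U$.

Distinct selected points $c,c'$ satisfy $d(c,c')>2\max\{r_c,r_{c'}\}$. The block of $c$ therefore contains all points within $r_c$ of $c$, and there are at least $m$ of these. With $X=\mathcal C$, the error is at most $1/m$.

**(3)** Let $m=\lceil1/\epsilon\rceil$. Consider the graph with an edge $ij$ whenever $P_{ij}>0$. Its edges have length at most $2U$. Select a maximal set of points with pairwise hop distances greater than $2(m-1)$, and assign every point to a selected point nearest in hops. Then $D\le4(m-1)U\le4U/\epsilon$.

A component with fewer than $m$ points is a single block. In any other component, each block contains all points within $m-1$ hops of its selected point, and there are at least $m$ of these. Let $X$ be the union of the latter components. All leaks are zero, so the error is at most $1/m\le\epsilon$. ∎

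### A.5 Proof of Lemma 6.5

Write $A_r$ for the ball of radius $r$, and suppose that $P(A_r,W\setminus A_r)>V(A_r)/(16b)$ for all $r\in[0,R)$. The left side is at most $|A_r|<b$, so
$$1\le|A_r|\le V(A_r)<16b^2.$$
Since $V(A_r)$ is non-decreasing, $[0,R)$ splits into the intervals $I_t=\{r:2^t\le V(A_r)<2^{t+1}\}$, for integers $t\ge0$ with $2^t<16b^2$. Measure lengths in units of $R/(Kb)$, and let $z_t$ be the length of $I_t$. Then $\sum_tz_t=Kb$.

Fix a non-empty $I_t$, and let $A$ be its largest ball. Thus $|A|<b$ and $|A|\le V(A)<2^{t+1}$. Split $I_t$ into at most $|A|$ subintervals on which the ball is constant, with lengths $\xi_1,\xi_2,\dots$.

A pair $i,j\in W$ has $i\in A_r$ and $j\notin A_r$ only when $d(c,i)\le r<d(c,j)$. The subintervals on which this happens have total length at most $\ell_{ij}$. For $s\ge1$, the $s$-th powers of their lengths therefore sum to at most $\ell_{ij}^s$. Summing over pairs gives
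$$\frac{2^t}{16b}\sum_e\xi_e^s\le\sum_{i\in A,\,j\in\mathcal C}P_{ij}\ell_{ij}^s\qquad(s\ge1).\tag{5}$$

For $s=1$, Hölder's inequality bounds the right side of (5) by $|A|^{1-1/\theta}V(A)^{1/\theta}\le b^{1-1/\theta}2^{(t+1)/\theta}$. Hence
$$z_t\le32b\,(b/2^t)^{1-1/\theta}.$$
For $s=\theta$, (5) gives $\sum_e\xi_e^\theta\le32b$. Hölder's inequality then gives
$$z_t\le(2^{t+1})^{1-1/\theta}(32b)^{1/\theta}\le32b\,(2^t/b)^{1-1/\theta}.$$
Together these bounds imply
$$K\le32\sum_t\min\{2^t/b,\ b/2^t\}^{1-1/\theta}.$$
For $\theta=1$ the sum is at most $4+2\lceil\log_2b\rceil$. For $\theta=3/2$ it is at most $2/(1-2^{-1/3})<10$. Both cases contradict the choice of $K$. ∎

### A.6 Proof of Lemma 6.6

**Sizes and radii.** A heavy part starts with at least $b$ points and only grows. A part created in phase $R$ has radius at most $R$ at its creation. By induction on the phases, all heavy parts have radius at most $R$ before Step 4 of phase $R$, and at most $2R$ after it. So every $j$ is within $2R_j$ of its center.

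**The weight that survives a phase.** Let $M_R$ be the value of $\mu(Y)$ at the end of phase $R$. We claim that
$$M_R\le\Lambda_R:=\sum_{i,j:\ R<Kb\,d(i,j)}P_{ij}\ell_{ij}^\theta .\tag{6}$$
Let $A_1,A_2,\dots$ be the balls found in the last execution of Step 2 in this phase. Let $W_1,W_2,\dots$ be the corresponding sets $W$. None of these balls passes the test in Step 3, so
$$\sum_t\frac{\mu(A_t)}{4b}\le\sum_tP(A_t,(X\cup Y)\setminus A_t)\le2\sum_tP(A_t,W_t\setminus A_t)\le\sum_t\frac{V(A_t)}{8b}.$$
The middle inequality uses symmetry: the mass between two balls is counted twice on its left side, and once in the last sum of $P$-terms, at the earlier ball.

We have $\ell_{ij}>1$ exactly when $R<Kb\,d(i,j)$. As the balls are disjoint and $\mu\ge1$,
$$\sum_tV(A_t)\le\sum_t|A_t|+\Lambda_R\le\sum_t\mu(A_t)+\Lambda_R .$$
The last two displays give $\sum_t\mu(A_t)\le\Lambda_R$. Every point that survives Step 4 lies in some $A_t$, and Step 4 does not change any weight. This proves (6).

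**Running time.** By (6), $Y$ is empty after the first phase with $R\ge Kb\max_{i,j}d(i,j)$. So the number of phases is polynomial in the input size. Each new part removes a point from $Y$. Each use of Lemma 6.5 tests at most $n$ balls.

**The bound on $\Gamma$.** Creating a light part $A$ removes weight $\mu(A)$ from $Y$. It adds $bP(A,Y\setminus A)\le\mu(A)/4$ to the remaining points. Other removals add no weight. Hence the total weight removed in a phase is at most $4/3$ times the weight at its start. The initial weight is $n$, so (6) gives
$$\Gamma^p\le\frac43\Big(n(U/n)^p+\sum_R(2R)^p\Lambda_R\Big),$$
where $R$ ranges over the phases.

For $p=2$, summing a geometric series gives
$$\sum_RR^2\Lambda_R\le\sum_{i,j}P_{ij}\,(Kb\,d(i,j))^{3/2}\sum_{R<Kb\,d(i,j)}R^{1/2}\le4(Kb)^2(2U)^2 .$$
For $p=1$,
$$\sum_RR\Lambda_R=Kb\sum_{i,j}P_{ij}\sum_{R<Kb\,d(i,j)}\min\{d(i,j),R\}\le Kb\,(3+\log_2(Kb))\cdot2U .$$
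Here the radii $R\le d(i,j)$ sum to at most $2d(i,j)$, and there are at most $1+\log_2(Kb)$ other terms. In both cases $\Gamma=O(\Psi U)$. ∎

### A.7 Proof of Lemma 6.7

We first bound $\Phi=\|d(c_{A'},c_A)\|_f$. Split each $f(A',A)>0$ into the weights $bP_{ij}$ with $i\in A'$ and $j\in A$. For such a pair, Lemma 6.6 gives
$$d(c_{A'},c_A)\le d(i,j)+4\max\{R_i,R_j\}.$$
The pairs contribute to $\sum bP_{ij}\max\{R_i,R_j\}^p$ in two ways.

- Pairs with $R_i\ge R_j$ contribute at most $\Gamma^p$. Indeed, $R_i$ is constant on the light part $A'$, and $o(A')\le\bar\mu(A')$.
- Pairs with $R_i<R_j$ also contribute at most $\Gamma^p$. Indeed, $i$ was in $Z$ when $j$ left $Y$, so for fixed $j$ these weights sum to at most $\bar\mu_j$.

Hence $\Phi\le2b^{1/p}U+8\Gamma$.

Now place mass $v(A)$ on every receiver $A$, and move it in rounds. In each round, the mass on a receiver $A$ is distributed among the parts $A'$ in the proportions $f(A',A)/v(A)$. Mass that reaches a donor stays there. Mass only moves to earlier parts, so all of it is on donors after at most $n$ rounds. Let $y(T,A)$ be the mass that starts at $A$ and ends at $T$. Then $\sum_Ty(T,A)=v(A)$.

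We show by induction that, after $t$ rounds, each receiver $A$ holds at most $2^{-t}v(A)$. This is true for $t=0$. If it is true for $t$, then round $t+1$ moves at most $2^{-t}f(A',A)$ from $A$ to $A'$. By (2), the total arriving at $A'$ in this round is at most
$$2^{-t}o(A')\le2^{-t-1}\max\{|A'|,v(A')\}.$$
For a receiver, this completes the induction. For a donor $T$, summing over $t$ gives $\sum_Ay(T,A)\le|T|$.

The distances traveled in round $t+1$, weighted by mass, have norm at most $2^{-t/p}\Phi$. Apply the triangle inequality along each trajectory, and then Minkowski's inequality over the rounds:
$$\|d(c_T,c_A)\|_y\le\sum_{t\ge0}2^{-t/p}\Phi\le4\Phi .\qquad∎$$

### A.8 Proof of Lemma 6.8

**Filtering.** For a receiver $A$, let $\rho_A$ be the least radius such that the donors with $d(c_T,c_A)\le\rho_A$ supply at least $v(A)/2$ in $y$. At least half of the supply of $A$ comes from distance $\rho_A$ or more. Therefore
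$$\Big(\sum_{A\text{ receiver}}v(A)\rho_A^p\Big)^{1/p}\le2\|d(c_T,c_A)\|_y=O(\Gamma+bU).\tag{7}$$
Set $y(T,A)=0$ whenever $d(c_T,c_A)>\rho_A$.

While the bipartite support of $y$ contains a cycle, alternately raise and lower $y$ along the cycle until an edge vanishes. This preserves the sum at every vertex. The support becomes a forest, and we root each of its trees arbitrarily.

**Merging.** Treat each receiver $A$ by the first rule that applies.

1. If $A$ has a parent $T$ with $y(T,A)\ge v(A)/4$, attach $A$ to $T$.
2. If $A$ has a child $T$ with $|T|\ge v(A)/4$, attach $A$ to one such child.
3. Otherwise, choose children of $A$ with total size in $[v(A)/4,\,v(A)/2]$, and attach them to $A$.

The choice in Rule 3 is possible. Since Rule 1 fails, the children supply at least $v(A)/4$, so their sizes sum to at least $v(A)/4$. Since Rule 2 fails, each has size less than $v(A)/4$, so we can choose them greedily.

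A donor can only be attached to its parent, and a receiver treated by Rule 3 is attached to nothing. So the attachments form trees of depth at most two. The parts in each such tree form a block, located at the center of the tree's root.

**Error.** The receivers attached to a donor $T$ by Rule 1 have total $v$-value at most $4\sum_Ay(T,A)\le4|T|$. A receiver treated by Rule 2 or 3 has $v$-value at most four times the total size of the children it chose, and each donor is chosen at most once. So in every block $G$,
$$\sum_{\text{receivers }A\subseteq G}v(A)\le8\sum_{\text{donors }T\subseteq G}|T|.$$
The leak of a block is at most the sum of the leaks of its parts. By (2), $\lambda(G)\le\frac3{2b}\cdot9|G|$. If $G$ meets $X$, it contains a heavy part, so $|G|\ge b$. Hence
$$\operatorname{err}\le\frac{27}{2b}+\frac1b\le\epsilon.$$

**Displacement.** Moving every point to the center of its part has norm at most $\|2R_j\|\le2\Gamma$. A point then follows at most one attachment from a receiver to a donor, and at most one from a donor to a receiver.

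- Attaching a receiver $A$ to a donor moves $|A|<v(A)$ points by at most $\rho_A$.
- Rule 3 at $A$ moves the chosen donors, together with the receivers attached to them by Rule 1, by at most $\rho_A$. These are at most $5v(A)/2$ points.

By Minkowski's inequality, (7) and Lemma 6.6, $D=O(\Gamma+bU)=O(\Psi U)$. ∎

### A.9 Proof of Theorem 6.1

Both fairness objectives can be minimized over (1) by one linear program. By Lemma 6.2, the objective value of the resulting $\Delta$ is at most the FCBC optimum. By Lemma 6.3, a template with $\operatorname{err}\le\eta$ yields a clustering with centers in $S$ and violations at most $\Delta_h+\eta$. This gives additive approximation $\eta$ for Group-Egalitarian and $|\mathcal H|\eta$ for Group-Utilitarian.

For part (a), use Lemma 6.4(3) if $p=\infty$ or $U=0$, and Lemma 6.8 otherwise. The cost is at most $(2+\alpha)U+2D\le(2+\alpha+\kappa)U$.

For part (b), use Lemma 6.4(1). The first cost bound of Lemma 6.3 gives $(2+\alpha)U$.

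For part (c), use Lemma 6.4(2). The cost is at most $(2+\alpha)U+12U$. ∎
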